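\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Veto}{\operatorname{Veto}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\title{Metric Distortion of Line-up Elections:\\
From 7 to 4, and to 3 with Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a metric line-up election, $n$ voters, $m$ candidates and $\ell$ positions lie in an unknown metric space, and each position must receive a different candidate. A voter pays her distance to each chosen candidate, plus that candidate's distance to its position. Jerrett, Han and Anshelevich obtained distortion $7$ from the voters' rankings of the candidates for each position.

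Using the same information, we give a polynomial-time randomized mechanism with distortion at most $3$. We also show that every randomized mechanism has distortion at least $3-2/\ell$, so $3$ is the best constant that holds for all $\ell$. For deterministic mechanisms we lower the bound from $7$ to $4$ in general, and to the optimal value $3$ for two positions. Finally, when only the positions' rankings of the candidates are known, we lower the bound for serial dictatorship from $5$ to its exact worst-case value, $37/11$.
\end{abstract}

\section{Introduction}

Spatial models of voting place voters and candidates in a metric space, where each voter prefers the candidates nearer to her. A mechanism usually sees the resulting rankings but not the distances. Its \emph{metric distortion} \citep{ABEPS} is the worst-case ratio between the social cost of its outcome and that of the best outcome. For electing a single winner, the best deterministic distortion is $3$ \citep{GHS,KK22}.

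Many elections fill several different jobs from one pool of candidates, as when a club chooses its officers. These are \emph{line-up elections} \citep{Boehmer}. In the metric version of \citet{JHA}, the positions are also points of the space. Giving position $p$ to candidate $c$ costs voter $v$ the amount $d(v,c)+d(c,p)$, which reflects both her opinion of $c$ and the suitability of $c$ for the job. No candidate may hold two positions, and the goal is to minimize the cost summed over all voters and positions.

The shared pool is what makes this problem harder than $\ell$ separate elections, since the best candidate for one position may be taken by another. The main theorem of \citet{JHA} is that filling the positions one at a time by plurality veto has distortion at most $7$. Their lower bound for deterministic mechanisms is $3$. They ask whether better mechanisms exist, and what randomization can achieve.

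\subsection{Our Contributions}

Table~\ref{tab:results} compares our bounds with those of \citet{JHA}, which to our knowledge were the best available.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|l|}
\hline
Information & Mechanism & Positions & Previous bound & This paper\\ \hline
VP & randomized & any $\ell$ & $7$ & $3$ \ $(3-2/\ell)$\\ \hline
VP & deterministic & any $\ell$ & $7$ \ $(3)$ & $3+2\lfloor \ell/2\rfloor/\ell\le 4$\\ \hline
VP & deterministic & $\ell=2$ & $7$ & $3$ \ $(3)$\\ \hline
PP & deterministic & any $\ell$ & $5$ \ $(3)$ & $37/11<3.37$\\ \hline
\end{tabular}
\caption{Upper bounds on distortion given voter preferences (VP) or position preferences (PP). Parentheses contain lower bounds for all mechanisms of the stated kind, with the numbers of voters and candidates unrestricted.}
\label{tab:results}
\end{table}

Section~\ref{sec:det} treats deterministic mechanisms that know the voter preferences. We show that iterative election with plurality veto has distortion exactly $3+2\lfloor\ell/2\rfloor/\ell$ over elections with $\ell$ positions. The improvement comes from viewing the error of plurality veto as additive. That error is bounded by the spread of the voters, so it does not grow when a position loses its best candidate. For two positions we reach the optimal value $3$ with a different mechanism, in which the rankings for one position supply the nominees for the other.

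Section~\ref{sec:rand} contains our main result, a randomized mechanism with distortion at most $3$ for all $n$, $m$ and $\ell$. It runs a simultaneous eating process whose agents are the voter--position pairs. A position may again lose its best candidate, but only after that candidate has been eaten completely. We show that this consumption creates enough slack in the triangle inequality to pay for the loss. A lower bound of $3-2/\ell$, valid on a line with one voter, shows that no smaller constant works for all $\ell$.

Section~\ref{sec:pp} turns to mechanisms that know only how each position ranks the candidates. There the worst-case distortion of serial dictatorship is exactly $37/11$.

We do not determine the optimal \emph{deterministic} distortion with voter preferences when $\ell\ge3$. It remains between $3$ and $4$.

\subsection{Related Work}

\citet{Boehmer} introduced line-up elections and studied them axiomatically. The metric model and the iterative election mechanism are due to \citet{JHA}, who also first analyzed serial dictatorship in this model. They show that every matching is within a factor $3$ of optimal when $m=\ell$, and we reuse the inequality behind that fact.

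For a single winner, \citet{GHS} achieved distortion $3$ through a matching between voters and first choices. \citet{KK22} obtained such a matching from the plurality veto rule, and later allowed arbitrary initial scores \citep{KK23}. Our Lemma~\ref{lem:veto} starts from their argument. Random dictatorship has distortion at most $3$ \citep{AP}, and other randomized rules do much better \citep{CRWW}: \citet{Cai} achieve $2.1248$. Our lower bound shows that this last guarantee is unattainable in line-up elections with three or more positions.

The eating process is the probabilistic serial rule of \citet{BM}, applied to a new set of agents. In ordinary metric matching with $k$ agents, serial dictatorship has distortion $2^k-1$ \citep{CFFHT}, and every mechanism has distortion $\Omega(\log k)$ \citep{ACR}. \citet{CHHHR} recently obtained sublinear distortion for that problem. They also proved that the distortion of probabilistic serial there is exponential, in contrast with the constant we obtain for line-up elections.

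\section{Model and Preliminaries}

An $(m,\ell)$-line-up election has a set $\V$ of $n$ voters, a set $\C$ of $m$ candidates and a set $\Pos$ of $\ell\le m$ positions, all in one metric space with distance $d$. An outcome is an injective map $M\colon\Pos\to\C$, called a matching. For a voter $v$, position $p$, candidate $c$ and arbitrary point $x$, let
\[
g_{v,p}(c)=d(v,c)+d(c,p),\qquad
a(x)=\frac1n\sum_{v\in\V}d(v,x),\qquad
f_p(c)=a(c)+d(c,p).
\]
Thus $f_p(c)$ is the average of $g_{v,p}(c)$ over the voters. We divide the social cost by $n$, which changes no ratio, and write
\[
\cost(M)=\sum_{p\in\Pos}f_p(M(p)).
\]

\emph{Voter preferences} consist of a ranking $\succ_{v,p}$ of $\C$ for each pair $(v,p)$, in nondecreasing order of $g_{v,p}$. \emph{Position preferences} consist of a ranking of $\C$ for each $p$, in nondecreasing order of distance from $p$.

\begin{defn}
The \emph{distortion} of a mechanism is the supremum of $\mathbb{E}[\cost(M)]/\min_{M'}\cost(M')$ over all inputs and all metrics consistent with the input, where $M$ is the matching that the mechanism returns.
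\end{defn}

Points may coincide, and our upper bounds hold however ties are broken. Our lower-bound examples use ties only for convenience. In each of them, ties at position $p$ are broken by an order $r_p\colon\C\to\{1,\dots,m\}$ that is the same for all voters. Add $\epsilon(1+r_p(c)/m)$ to each $d(c,p)$, and add $\epsilon$ to every other distance between distinct elements. For small $\epsilon>0$, the result is a metric that induces the same rankings without ties.

Throughout, $M^*$ is an optimal matching, and
\[
o_p=M^*(p),\qquad F_p=f_p(o_p),\qquad \OPT=\sum_{p\in\Pos}F_p .
\]
Averaging the triangle inequality over the voters gives, for all points $x$ and $y$,
\begin{equation}\label{eq:tri}
|a(x)-a(y)|\le d(x,y)\le a(x)+a(y).
\end{equation}
Hence $a(p)\le F_p$, and clearly $a(o_p)\le F_p$. We use both facts freely. For any two positions $p$ and $q$ they give
\begin{equation}\label{eq:swap}
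f_p(o_q)\le a(p)+2a(o_q)\le F_p+2F_q ,
\end{equation}
which is the estimate that \citet{JHA} use for $m=\ell$.

To compare a matching $M$ with $M^*$, draw an arc from $p$ to $q$ whenever $M(p)=o_q$. All in-degrees and out-degrees are at most one. The positions therefore split into \emph{cycles}, including loops, and maximal paths, which we call \emph{chains}. For a chain $p_1,\dots,p_k$ with $k\ge1$, we write
\[
c_0=o_{p_1},\qquad c_i=M(p_i),\qquad F_i=F_{p_i}\qquad(1\le i\le k).
\]
Then $o_{p_i}=c_{i-1}$ for every $i$.

\begin{lem}\label{lem:chains}
Every cycle $Z$ satisfies $\sum_{p\in Z}f_p(M(p))\le3\sum_{p\in Z}F_p$. In every chain, the candidate $c_0$ is not used by $M$.
\end{lem}

\begin{proof}
For the first claim, sum \eqref{eq:swap} over the arcs of $Z$. The second holds because no arc enters $p_1$.
\end{proof}

\section{Knowing Ordinal Voter Preferences}\label{sec:det}

Both mechanisms in this section are built from the following procedure. Given positions $p,q$ and a nonempty set $U\subseteq\C$, the procedure $\Veto(p,q,U)$ chooses a candidate for $p$.
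\begin{enumerate}
\item Each voter $u$ submits one nomination $t_u$, her first choice in $U$ under $\succ_{u,q}$.
\item The voters act in a fixed order. Each voter $v$ deletes one remaining nomination, choosing one that is worst under $\succ_{v,p}$.
\item The candidate named by the last nomination to be deleted wins.
\end{enumerate}
For $q=p$ this is plurality veto \citep{KK22}.

\begin{lem}\label{lem:veto}
Let $w=\Veto(p,q,U)$ and $c\in U$.
\begin{enumerate}
\item[(i)] If $q=p$, then $f_p(w)\le f_p(c)+2a(z)$ for every point $z$.
\item[(ii)] For any $q$, we have $f_p(w)\le f_q(c)+a(p)+a(q)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\pi(v)$ be the voter whose nomination $v$ deletes, so that $\pi$ is a permutation of $\V$. Fix $v$, and put $u=\pi(v)$ and $t=t_u$. The winning nomination is still present when $v$ acts, so $g_{v,p}(w)\le g_{v,p}(t)$. The choice of $t$ gives $g_{u,q}(t)\le g_{u,q}(c)$.

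If $q=p$, it follows that
\[
g_{v,p}(w)\le d(v,u)+g_{u,p}(t)\le d(v,z)+d(u,z)+g_{u,p}(c).
\]
For arbitrary $q$, we route $d(v,t)$ through $q$ and $d(t,p)$ through $u$:
\[
g_{v,p}(w)\le d(v,q)+d(q,t)+d(t,u)+d(u,p)\le d(v,q)+g_{u,q}(c)+d(u,p).
\]
As $v$ ranges over $\V$, so does $u$. Averaging the two inequalities proves (i) and (ii).
\end{proof}

We begin with two positions, $\Pos=\{p,q\}$. The mechanism takes its nominations from the rankings for $p$ in both rounds. It sets
\[
M(p)=\Veto(p,p,\C),\qquad M(q)=\Veto\bigl(q,p,\C\setminus\{M(p)\}\bigr).
\]

\begin{thm}\label{thm:two}
This mechanism has distortion at most $3$ for $(m,2)$-line-up elections. No deterministic mechanism that knows only voter preferences does better, even with three candidates on a line.
\end{thm}

\begin{proof}
Suppose first that $M(p)\ne o_p$, so that $o_p$ is available in both rounds. Lemma~\ref{lem:veto}(i) with $c=o_p$ and $z=q$ gives $f_p(M(p))\le F_p+2F_q$. Part (ii) with $c=o_p$ gives $f_q(M(q))\le 2F_p+F_q$. These bounds sum to $3\,\OPT$.

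Now suppose that $M(p)=o_p$. Then $o_q$ is available in the second round. By Lemma~\ref{lem:veto}(ii) and \eqref{eq:swap},
\[
f_q(M(q))\le f_p(o_q)+a(q)+a(p)\le 2F_p+3F_q .
\]
Adding $f_p(M(p))=F_p$ again gives $3\,\OPT$.

The lower bound is the case $\ell=2$ of Theorem~\ref{thm:lower} below.
\end{proof}

For general $\ell$ we use the \emph{iterative election} of \citet{JHA}. It visits the positions in a fixed order, and fills each by applying a single-winner rule to that position's rankings of the set $U$ of unassigned candidates. With plurality veto as the rule, $M(p)=\Veto(p,p,U)$. The order is arbitrary, so the positions may arrive online.

\begin{thm}\label{thm:four}
For $(m,\ell)$-line-up elections, iterative election with plurality veto has distortion at most
\[
3+\frac{2\min\{\lfloor \ell/2\rfloor,\;m-\ell\}}{\ell}\le4 .
\]
\end{thm}

\begin{proof}
Let $z$ be a position minimizing $a(z)$, so that $a(z)\le\OPT/\ell$. Consider a chain $p_1,\dots,p_k$. By Lemma~\ref{lem:chains}, its candidate $c_0$ is available in every round.

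If $k=1$, Lemma~\ref{lem:veto}(i) gives $f_{p_1}(c_1)\le F_1+2a(z)\le3F_1$.

If $k\ge2$, then \eqref{eq:swap} gives $f_{p_i}(c_i)\le F_i+2F_{i+1}$ for $i<k$. For the last position, Lemma~\ref{lem:veto}(i) and \eqref{eq:swap} give
\[
f_{p_k}(c_k)\le f_{p_k}(c_0)+2a(z)\le F_k+2F_1+2a(z).
\]
The whole chain therefore costs at most $3\sum_{i=1}^kF_i+2a(z)$.

Let $h$ be the number of chains with $k\ge2$. Summing over all chains, and using Lemma~\ref{lem:chains} for the cycles, we obtain
\[
\cost(M)\le3\,\OPT+2h\,a(z)\le(3+2h/\ell)\,\OPT .
\]
The chains are disjoint, so $h\le\lfloor\ell/2\rfloor$. Each chain also has its own unused candidate $c_0$, so $h\le m-\ell$.
\end{proof}

The bound equals $3$ when $\ell=1$ and when $\ell=m$, which are the two special cases treated by \citet{JHA}. We next show that the analysis is tight, and that many other single-winner rules would do no better.

Call a rule \emph{majority-consistent} if it elects any candidate whom more than half of the voters rank first. Plurality veto has this property. Indeed, if such a candidate $c$ lost, then the more than $n/2$ voters who deleted its nominations would all prefer the winner to $c$, which is impossible.

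\begin{thm}\label{thm:tight}
For every $\ell$, iterative election with any majority-consistent rule has distortion at least $3+2\lfloor\ell/2\rfloor/\ell$, even on a line with $m=\ell+\lceil\ell/2\rceil$ candidates.
\end{thm}

\begin{proof}
Let $h=\lfloor\ell/2\rfloor$. Place $N$ voters at $0$ and $N+1$ voters at $1$. Place $\ell-h$ candidates at $0$, another $\ell-h$ at $1$, and $h$ at $2$. The first $\ell-h$ positions are at $0$, and the last $h$ are at $1$. All ties are broken by one order, which lists the candidates at $1$, then those at $2$, then those at $0$.

For a position at $0$, the voters at $1$ have cost $1$ for candidates at $0$ or $1$, and cost $3$ for candidates at $2$. These voters form a majority, so the first $\ell-h$ rounds elect all the candidates at $1$. For a position at $1$, the same voters have cost $2$ for every remaining candidate. The last $h$ rounds therefore elect the candidates at $2$.

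As $N\to\infty$, the cost of this matching tends to $\frac32(\ell-h)+\frac52h=\frac32\ell+h$. Since $h\le\ell-h$, every position could instead receive a candidate at its own location, at a total cost tending to $\ell/2$.
\end{proof}

\section{Knowing Ordinal Voter Preferences: Randomized Mechanisms}\label{sec:rand}

In the last example, the early positions take every candidate that the later positions need. Our randomized mechanism, \emph{joint eating}, fills all positions at the same time.

Each candidate starts with one unit of supply, and is \emph{available} while its remaining supply is positive. At every time $\tau\in[0,1)$, each pair $(u,p)\in\V\times\Pos$ eats, at rate $1/n$, its first available candidate under $\succ_{u,p}$. Call this candidate $t(u,p,\tau)$. Exactly $\ell\tau<m$ units have been eaten by time $\tau$, so some candidate is always available.

Let $x_{pc}$ be the total amount of $c$ eaten by pairs with position $p$. Then $\sum_cx_{pc}=1$ for every $p$, and $X_c:=\sum_px_{pc}\le1$ for every $c$. Adding $m-\ell$ dummy rows makes $x$ doubly stochastic. By the Birkhoff--von Neumann theorem, such a matrix is a convex combination of permutation matrices. The mechanism samples from this combination, and so returns a matching $M$ with $\Pr[M(p)=c]=x_{pc}$. The pairs change candidates only when one runs out, so both $x$ and the decomposition can be computed in polynomial time.

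For the analysis, it is convenient to write
\[
\langle\varphi\rangle=\sum_{p\in\Pos}\int_0^1\frac1n\sum_{u\in\V}\varphi\bigl(u,p,t(u,p,\tau)\bigr)\,d\tau
\]
for a function $\varphi(u,p,t)$. In this notation $\mathbb{E}[\cost(M)]=\langle f_p(t)\rangle$. We compare this quantity with
\[
G=\langle g_{u,p}(t)\rangle ,
\]
in which each portion is priced by the voter who eats it, instead of by the whole electorate.

Let $S$ be the set of positions $q$ for which $o_q$ runs out before time $1$. For candidates $c$ and $z$, define
\[
\Delta(c,z)=a(z)+d(z,c)-a(c).
\]
This is the average detour of a voter who travels to $c$ by way of $z$. It is nonnegative by \eqref{eq:tri}. Finally, let
\[
D=\frac1\ell\sum_{j\in\Pos}\sum_{q\in S}\Delta(o_q,o_j).
\]
The next lemma shows that running out of optimal candidates costs the eaters at most $D$.

\begin{lem}\label{lem:loss}
$G\le\OPT+D$.
\end{lem}

\begin{proof}
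Let $e_q$ be the time at which $o_q$ runs out if $q\in S$, and let $e_q=1$ otherwise. Number the positions $1,\dots,\ell$ so that $e_1\le\dots\le e_\ell$. We claim that $e_j\ge j/\ell$. This is clear if $e_j=1$. Otherwise the $j$ distinct candidates $o_1,\dots,o_j$ have been eaten completely by time $e_j$, so $j\le\ell e_j$. Hence $o_j$ is available throughout the interval $I_j=[(j-1)/\ell,\,j/\ell)$.

If $q\notin S$, then $o_q$ is always available. So $g_{u,q}(t(u,q,\tau))\le g_{u,q}(o_q)$ for all $u$ and $\tau$, and position $q$ contributes at most $F_q$ to $G$.

If $q\in S$ and $\tau\in I_j$, we compare with $o_j$ instead:
\begin{align*}
\frac1n\sum_{u\in\V}g_{u,q}\bigl(t(u,q,\tau)\bigr)
&\le a(o_j)+d(o_j,q)\\
&\le a(o_j)+d(o_j,o_q)+d(o_q,q)=F_q+\Delta(o_q,o_j).
\end{align*}
Each $I_j$ has length $1/\ell$, so $q$ contributes at most $F_q+\frac1\ell\sum_j\Delta(o_q,o_j)$. Summing over all positions proves the lemma.
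\end{proof}

We recover the same amount $D$ when we pass from the eaters' costs to the social cost.

\begin{lem}\label{lem:gain}
$\mathbb{E}[\cost(M)]\le G+2\sum_{j\in\Pos}a(o_j)-D$.
\end{lem}

\begin{proof}
Fix a candidate $z$. For every voter $u$, position $p$ and candidate $t$,
\begin{align*}
f_p(t)&=a(z)+d(z,t)+d(t,p)-\Delta(t,z)\\
&\le a(z)+d(z,u)+g_{u,p}(t)-\Delta(t,z).
\end{align*}
Apply $\langle\cdot\rangle$ to both sides. The terms $a(z)$ and $d(z,u)$ do not depend on $t$, and each contributes $\ell\,a(z)$. Since $\Delta\ge0$, and $X_{o_q}=1$ for every $q\in S$,
\[
\langle\Delta(t,z)\rangle=\sum_{c\in\C}X_c\,\Delta(c,z)\ge\sum_{q\in S}\Delta(o_q,z).
\]
Therefore
\[
\mathbb{E}[\cost(M)]\le G+2\ell\,a(z)-\sum_{q\in S}\Delta(o_q,z).
\]
Averaging this inequality over the $\ell$ choices $z=o_j$ proves the lemma.
\end{proof}

\begin{thm}\label{thm:three}
Joint eating, which uses only voter preferences, has distortion at most $3$ for all $(m,\ell)$-line-up elections. More precisely,
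\[
\mathbb{E}[\cost(M)]\le\sum_{p\in\Pos}\bigl[\,3a(o_p)+d(o_p,p)\,\bigr]\le3\,\OPT .
\]
\end{thm}

\begin{proof}
Substitute Lemma~\ref{lem:loss} into Lemma~\ref{lem:gain}. The two terms $D$ cancel, leaving $\OPT+2\sum_pa(o_p)$.
\end{proof}

The next theorem shows that the constant $3$ cannot be lowered when $\ell$ is unrestricted. Its instances have a single voter, so the obstacle is unrelated to disagreement among voters.

\begin{thm}\label{thm:lower}
Let $\ell\ge2$. Every randomized mechanism for $(2\ell-1,\ell)$-line-up elections that knows only voter preferences has distortion at least $3-2/\ell$, and every deterministic one has distortion at least $3$. Both bounds hold on a line with one voter.
\end{thm}

\begin{proof}
The positions are $p_1,\dots,p_\ell$, and the candidates are $b_1,\dots,b_{\ell-1}$ and $y_1,\dots,y_\ell$. For position $p_j$, the voter ranks $b_1,\dots,b_{\ell-1}$ first, then $y_j$, and then the other $y$-candidates in order of index.

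For each $i\in\{1,\dots,\ell\}$, define a line metric $d_i$ as follows. Position $p_i$ and candidate $y_i$ are at $1$. The other $y$-candidates are at $-1$. The voter, the $b$-candidates and the other positions are at $0$. For $p_i$, the $b$-candidates and $y_i$ cost $1$, and the other $y$-candidates cost $3$. For any other position, the $b$-candidates cost $0$ and the $y$-candidates cost $2$. So every $d_i$ is consistent with the rankings and has optimal cost $1$.

Every matching uses at least one $y$-candidate. Under $d_i$ it costs at least $3$, unless $y_i$ is the only $y$-candidate used and is assigned to $p_i$. For a given matching, this exception occurs for at most one $i$. This proves the deterministic bound. It also shows that the costs of any matching under $d_1,\dots,d_\ell$ sum to at least $3\ell-2$. Hence any distribution over matchings has expected cost at least $3-2/\ell$ under some $d_i$.
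\end{proof}

\section{Knowing Ordinal Position Preferences}\label{sec:pp}

We now assume that only the position preferences are known. \emph{Serial dictatorship} visits the positions in a fixed order, and gives each its closest unassigned candidate. \citet{JHA} bound its distortion by $5$. A closer look at the chains gives the exact value.

\begin{thm}\label{thm:pp}
Serial dictatorship has distortion at most $37/11$ for all $(m,\ell)$-line-up elections. This bound is tight for $(5,4)$-line-up elections on a line.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:chains}, it suffices to bound the cost of a chain $p_1,\dots,p_k$. Put
\[
a_i=a(c_i),\qquad s_i=d(p_i,c_i),\qquad t_i=d(p_i,c_{i-1}),
\]
so that $F_i=a_{i-1}+t_i$. The positions of the chain cost $A=\sum_{i=1}^k(a_i+s_i)$ in $M$, and $T=\sum_{i=1}^kF_i$ in $M^*$.

The candidate $c_0$ is never assigned, so $s_i\le d(p_i,c_0)$. Together with \eqref{eq:tri} and $a(p_i)\le F_i$, this gives
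\begin{equation}\label{eq:pp}
s_i\le F_i+\min\{a_0,a_i\},\qquad
a_i\le F_i+s_i\le2F_i+a_0,\qquad
a_i+s_i\le3F_i+2a_0 .
\end{equation}
At the start of the chain we have $s_1\le t_1$, and so $d(c_0,c_1)\le2t_1$.

\emph{Chains with $k\le3$.} If $k=1$, then $A\le F_1+2s_1\le3T$. If $k\ge2$, then $s_2\le d(p_2,c_0)\le t_2+2t_1$, and also $s_2\le F_2+a_0$. Using each of these bounds once,
\begin{align*}
(a_1+s_1)+(a_2+s_2)&\le a_1+t_1+F_2+2s_2\\
&\le3F_2+3t_1+a_0=3(F_1+F_2)-2a_0 .
\end{align*}
This gives $A\le3T$ for $k=2$. Adding $a_3+s_3\le3F_3+2a_0$ gives the same bound for $k=3$.

\emph{Chains with $k\ge4$.} Let $E=A-3T$, and let
\[
\mu=\min\{a_0,F_{k-1}\},\qquad \nu=\max\{a_0,F_{k-1}\}.
\]
For $i<k$ we have $a_i\le F_{i+1}$. By \eqref{eq:pp}, we may bound $s_i-F_i$ by $F_{i+1}$ for $2\le i\le k-3$, by $\mu$ for $i=k-2$, and by $a_0$ for $i=k-1$. Hence
\begin{align*}
\sum_{i=1}^{k-2}a_i&\le T-F_1-F_k,\\
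\sum_{i=2}^{k-1}s_i&\le(T-F_1-F_k)+(T-F_1-F_2-F_{k-1}-F_k)+\mu+a_0 .
\end{align*}
The remaining terms of $A$ are $a_{k-1}$, then $s_1\le t_1$, and finally $a_k+s_k\le3F_k+2a_0$. Adding everything and substituting $F_1=a_0+t_1$ yields
\[
E\le a_{k-1}-(F_2+2t_1)-F_{k-1}+\mu .
\]
Now $a_0\le a_1+d(c_0,c_1)\le F_2+2t_1$, and $a_0+F_{k-1}=\mu+\nu$. Thus $E\le a_{k-1}-\nu$. The bounds $a_{k-1}\le F_k$ and $a_{k-1}\le2F_{k-1}+a_0$ then give, respectively,
\[
F_k\ge E+\nu\qquad\text{and}\qquad F_{k-1}+\mu\ge E .
\]
We also have $F_1+F_2\ge a_0+\frac12(F_2+2t_1)\ge\frac32\mu$, and $\nu\ge\frac34F_{k-1}+\frac14\mu$. The indices $1,2,k-1,k$ are distinct, so
\[
T\ge\tfrac32\mu+F_{k-1}+E+\nu\ge E+\tfrac74(F_{k-1}+\mu)\ge\tfrac{11}4E .
\]
Therefore $A=3T+E\le\frac{37}{11}T$.

\emph{Tightness.} We add a voter to the usual doubling example for serial dictatorship (see \citealp{CFFHT}). Place candidates at $0,2,4,8,16$, positions at $1,2,4,8$ in this order, and one voter at $2$. Break ties toward the right. The positions receive the candidates at $2,4,8,16$, at a cost of $1+4+10+22=37$. Giving them the candidates at $0,2,4,8$ costs $3+0+2+6=11$.
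\end{proof}

\section{Conclusion and Future Work}

With voter preferences and an unrestricted number of positions, the optimal randomized distortion of line-up elections is exactly $3$. Deterministic mechanisms achieve $4$ in general, and $3$ for two positions.

The main remaining question is whether a deterministic mechanism can achieve $3$ for every $\ell$. By Theorem~\ref{thm:tight}, iterating a majority-consistent rule cannot. Theorem~\ref{thm:two} suggests sharing nominations between positions, but we do not know how to extend it beyond $\ell=2$. It is also open whether any deterministic mechanism beats $37/11$ for all $\ell$ using position preferences alone, and what the best randomized distortion is for each fixed $\ell$.

\end{document}
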